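\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}
\newcommand{\bc}{\bs c}
\newcommand{\ba}{\bs a}
\newcommand{\bu}{\bs u}
\newcommand{\bw}{\bs w}
\newcommand{\bz}{\bs z}
\newcommand{\bk}{\bs k}
\newcommand{\bI}{\bs I}
\newcommand{\bK}{\bs K}
\newcommand{\bN}{\bs N}
\newcommand{\bH}{\bs H}
\newcommand{\bT}{\bs T}
\newcommand{\bW}{\bs W}
\newcommand{\bP}{\bs P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\En}{\mathcal E_n}
\newcommand{\tr}{\operatorname{trace}}

\title{Near-optimal dictionary design for the Gaussian kernel LMS algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing models of the kernel least-mean-square (KLMS) algorithm predict the learning curve of a given dictionary. They do not say which dictionary to use, or how well the best one performs. In this paper, we answer both questions for the Gaussian kernel, up to logarithmic factors. For every system, the smallest cumulative excess mean-square error over all stable choices of centers and step sizes is characterized by a convex program, whose solution provides the dictionary. The result is uniform in the noise level and as the bandwidth shrinks, and it covers tapped delay lines without any independence assumption. For bounded inputs and a fixed bandwidth, we then determine the exact optimal learning exponent of every analytic system. This exponent is always positive. Centers restricted to the input domain, in contrast, give a positive exponent only for entire functions.
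\end{abstract}

\noindent\textbf{Index Terms---} Kernel least-mean-square algorithm, dictionary design, performance limits, nonlinear adaptive filtering

\section{Introduction}

Kernel adaptive filters identify a nonlinear system by running a linear adaptive algorithm on kernelized inputs \cite{liu}. The simplest of them is the KLMS algorithm. Its finite-order version updates the weights of a set of kernel functions, called the dictionary. The dictionary fixes both the functions that the filter can represent and the speed at which it learns them, so a good approximation space may still give a poor filter.

Most dictionaries are selected among the input samples, with the novelty criterion \cite{platt}, the approximate linear dependency test \cite{engel} or the coherence criterion \cite{richard}. Elements can also be pruned by $\ell_1$-norm regularization \cite{gao}, or moved during adaptation \cite{wada}. To our knowledge, none of these rules comes with a guarantee relative to the best possible dictionary.

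The stochastic behavior of Gaussian KLMS was modeled in \cite{parreira} for random dictionaries. Chen, Gao, Richard and Bermudez \cite{chen} treated the dictionary as a parameter, derived the learning curve under a modified independence assumption, and left the design of application-dependent dictionaries as an open direction. Their analysis was adapted to a restricted-gradient update in \cite{takizawa}. For given features and independent data, two-sided error bounds for stochastic gradient descent are known under fourth-moment conditions \cite{zou}. Ma and Belkin \cite{ma} showed that gradient descent with a smooth kernel reaches only very smooth functions in polynomial time. In approximation theory, Gaussian interpolation was studied by potential theory in \cite{platte}, and the benefit of centers outside the domain was analyzed in \cite{adcock}. These works do not optimize the learning curve over the dictionary.

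In this paper, we carry out this optimization. We show that the area under the best achievable learning curve is given, up to logarithmic factors, by a convex program of elastic-net type \cite{hastie} (Theorems~\ref{th:main} and~\ref{th:grid}). We deduce the exact learning exponents with free centers (Theorem~\ref{th:free}) and with centers in the input domain (Theorem~\ref{th:in}). Our upper bound combines known ideas: the LMS energy relation \cite{cesa,hassibi}, proportionate gains \cite{duttweiler}, and the variational form of the $\ell_1$-norm \cite{micchelli}. The main work is the converse, which must hold for dictionaries of any size, location and conditioning.

\section{KLMS dictionary design}

\subsection{Problem formulation}

Consider the system $y(t)=f(\bx(t))+v(t)$, $t\geq0$. The inputs take values in $\X\subset\R^L$ and have a common law $\rho$, and $f$ is bounded and measurable. The noise is i.i.d., independent of the inputs, with zero mean and variance $\sigma_v^2\geq0$. For functions, $\|\cdot\|$ denotes the norm of $L^2(\rho)$. The kernel is $\kappa(\bx,\bc)=\exp(-\|\bx-\bc\|^2/2\sigma^2)$.

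A \emph{design} is a finite set of centers $\bc_i\in\R^L$ with gains $\eta_i>0$. The filter $\psi_t=\sum_i\alpha_i(t)\,\kappa(\cdot,\bc_i)$ starts from $\psi_0=0$ and follows
\begin{equation}\label{eq:klms}
\alpha_i(t+1)=\alpha_i(t)+\eta_i\,e(t)\,\kappa(\bx(t),\bc_i),\qquad e(t)=y(t)-\psi_t(\bx(t)).
\end{equation}
Let $e_a(t)=e(t)-v(t)$. We measure performance over a horizon $n\geq L+2$ by the area between the learning curve and the noise floor,
\begin{equation}
S_n=\sum_{t=0}^{n-1}\big(E\{e^2(t)\}-\sigma_v^2\big)=\sum_{t=0}^{n-1}E\{e_a^2(t)\}.
\end{equation}
It accounts for the approximation error, the transient and the misadjustment.

Let $\bu(\bx)$ have entries $\sqrt{\eta_i}\,\kappa(\bx,\bc_i)$, and let $k(\bx,\bx')=\bu^\top(\bx)\bu(\bx')$. We work under \emph{either} of the following assumptions.

\begin{assumption}[Bounded, dependent inputs]\label{a1}
We have $\X=[-1,1]^L$ and $\bx(t)=[s(qt+L),\dots,s(qt+1)]^\top$ for some $q\in\{1,\dots,L\}$. Given its past, each sample $s(i)$ has a density on $[-1,1]$ with values in $[\rho_-,\rho_+]$, where $\rho_->0$. A design is called stable if the map
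\[
\mathcal G:\ \bs C\mapsto E\{(\bI-\bu\bu^\top)\,\bs C\,(\bI-\bu\bu^\top)\},\qquad \bu=\bu(\bx),\ \bx\sim\rho,
\]
has spectral radius at most $1$.
\end{assumption}

\begin{assumption}[Arbitrary independent inputs]\label{a2}
We have $\X=\R^L$, and the inputs are i.i.d.\ with any law, for instance Gaussian. A design is called stable if $k(\bx,\bx)\leq2$ on $\X$.
\end{assumption}

The case $q=1$ is the tapped delay line. In lexicographic form, $\mathcal G$ is the matrix that governs mean-square stability in \cite{chen}. The condition $k(\bx,\bx)\leq2$ makes $\bI-\bu\bu^\top$ nonexpansive, so it implies stability under both assumptions. Given a set $\D\subset\R^L$ of candidate centers, we seek
\[
S_n^*(\D)=\inf\{S_n:\ \text{the design is stable and its centers lie in }\D\}.
\]

The algorithm in \cite{chen} has a single step size $\eta$. Listing a center $m_i$ times gives it the gain $m_i\eta$, and the copies can be made distinct by a small perturbation. Since $S_n$ is continuous in the centers and gains, and the designs constructed below have $k(\bx,\bx)\leq1$, all our bounds on $S_n^*(\R^L)$ and $S_n^*(\X)$ also hold with a single step size. The multiplicities may be very large, so \eqref{eq:klms} is the form to implement.

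\subsection{Convex design criterion}

We first partition the space of centers. Under Assumption~\ref{a1}, we split $[-1-\sigma,1+\sigma]$ into $\lceil2+2/\sigma\rceil$ equal \emph{inner} intervals, to which we assign the scale $h=\sigma$. The rest of the line consists of the \emph{outer} intervals $\pm(1+\sigma2^{j-1},1+\sigma2^j]$, $j\geq1$, with scale $h=\sigma2^{-j}$. A \emph{cell} $B$ is a product of $L$ such intervals. It is \emph{shallow} if $2^j\leq n$ for each of its outer factors. Under Assumption~\ref{a2}, we tile the whole line with inner intervals of length $\sigma$, and all cells are shallow.

We rescale the kernel functions as $\varphi_{\bc}(\bx)=\prod_l\varphi_{c_l}(x_l)$, where
\[
\varphi_c(x)=\begin{cases}
\exp\big(-(x-c)^2/2\sigma^2\big), & c\text{ in an inner interval},\\
\exp\big(-[(x-c)^2-(|c|-1)^2]/2\sigma^2\big), & c\text{ in an outer interval}.
\end{cases}
\]
The rescaled gains $\nu_i$ are defined by $\nu_i\varphi_{\bc_i}^2=\eta_i\kappa^2(\cdot,\bc_i)$.

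For finitely many real weights $\ba=(a_i)$ placed at points $\bc_i$, let $F_{\ba}=\sum_ia_i\varphi_{\bc_i}$ and $b_B=\sum_{\bc_i\in B}|a_i|$. Consider the convex criterion
\begin{equation}\label{eq:crit}
\En(\ba)=n\,\|f-F_{\ba}\|^2+\sum_Bb_B^2+\sigma_v\sqrt n\,\sum_i|a_i|\,\|\varphi_{\bc_i}\|.
\end{equation}
We denote by $V_n(\D)$ its infimum over weights placed at points of $\D$ that lie in shallow cells. With such weights we associate the design whose centers are the points with $a_i\neq0$, and whose gains are
\begin{equation}\label{eq:gain}
\nu_i=\frac{1}{C_0\,\ell^L}\cdot\frac{|a_i|}{b_B+\sigma_v\sqrt n\,\|\varphi_{\bc_i}\|}\quad\text{for }\bc_i\in B,\qquad \ell=\log n.
\end{equation}
The constant $C_0\geq1$ is fixed in Section~\ref{s:up}.

\section{Performance analysis}

In this section, $C$ denotes constants that depend only on $L$, $\rho_\pm$ and an upper bound on $\sigma$. We write $\asymp$ for equality up to such constants.

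\subsection{Preliminaries}

\emph{Localization.} Let $B$ have scales $h_1,\dots,h_L$, and let $\bx_B$ be the point of $\X$ nearest to its midpoint. Define
\[
p_B=\prod_lh_l,\qquad \chi_B(\bx)=\exp\Big(-\sum_l\frac{|x_l-x_{B,l}|}{3h_l}\Big).
\]
On an outer interval with $c>0$, we have
\begin{equation}\label{eq:outer}
\varphi_c(x)=\exp\big(-[\tfrac12(1-x)^2+(c-1)(1-x)]/\sigma^2\big),
\end{equation}
and the case $c<0$ is symmetric. From this and the inner formula, for $\bc\in B$ and $\bx\in\X$,
\begin{equation}\label{eq:loc}
0<\varphi_{\bc}(\bx)\leq\min\{1,C\chi_B(\bx)\},\qquad
\varphi_{\bc}(\bx)\geq1/C\ \text{ if }|x_l-x_{B,l}|\leq h_l\text{ for all }l.
\end{equation}
Under Assumption~\ref{a1}, the last set has probability at least $p_B/C$, and $\|\chi_B\|^2\leq Cp_B$. Hence $\|\varphi_{\bc}\|^2\asymp p_B$ in that case.

Under Assumption~\ref{a1}, let $\X'=[-1+\delta,1-\delta]^L$ with $\delta=1/(4\rho_+Ln)$. Under Assumption~\ref{a2}, let $\X'=\X$. In one variable, the inner intervals contribute at most $C$ to $\sum_B\chi_B$. At distance $d$ from an endpoint, the outer intervals on that side contribute $\sum_j\exp(-2^jd/3\sigma)$. Taking products, we get
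\begin{equation}\label{eq:overlap}
\sum_{B\text{ shallow}}\chi_B\leq C\ell^L\ \text{ on }\X,\qquad
\sum_{\text{all }B}\chi_B\leq C\ell^L\ \text{ on }\X'.
\end{equation}
Likewise, at each $\bx\in\X'$,
\begin{equation}\label{eq:count}
\#\{B:\chi_B(\bx)\geq n^{-2}\}\leq C\ell^L,\qquad
\sum_{B:\,\chi_B(\bx)<n^{-2}}\chi_B^2(\bx)\leq C/n.
\end{equation}

\emph{Interpolation.} We recall the following facts \cite{trefethen}. If a function is holomorphic and bounded by $A$ in the Bernstein ellipse of parameter $3$ of an interval, its interpolant at $m$ Chebyshev nodes has error at most $CA3^{-m}$. The Lebesgue constant of these nodes is at most $1+\frac2\pi\log m$.

On the ellipse of an outer interval we have $\operatorname{Re}c-1\geq\sigma2^j/3$ in \eqref{eq:outer}. On that of an inner interval we have $|c-x_B|\leq C\sigma$. In both cases, the holomorphic extension of $c\mapsto\varphi_c(x)$ is bounded by $C\chi_B(x)$. Take $m=\lceil\ell\rceil$, and let $\mathcal Z_B$ be the $m^L$ tensor Chebyshev nodes of $B$. For $\bc\in B$, multiplying the one-variable interpolants gives
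\begin{equation}\label{eq:interp}
\Big|\varphi_{\bc}-\sum_{\bz\in\mathcal Z_B}\lambda_{\bz}(\bc)\,\varphi_{\bz}\Big|\leq\frac{C\chi_B}{n}\ \text{ on }\X,\qquad
\sum_{\bz\in\mathcal Z_B}|\lambda_{\bz}(\bc)|\leq C\sqrt\ell.
\end{equation}

\emph{Stability.} Let $\nu(B)=\sum_{\bc_i\in B}\nu_i$. Every stable design satisfies
\begin{equation}\label{eq:mass}
\nu(B)\leq C\ \text{ for all }B,\qquad |k|\leq D:=C\ell^L\ \text{ on }\X'\times\X',
\end{equation}
where we take $D\geq1$. Under Assumption~\ref{a2}, the first bound follows from $k(\bx_B,\bx_B)\leq2$. Under Assumption~\ref{a1}, let $\bs d$ be the unit vector with entries $\sqrt{\nu_i/\nu(B)}$ for $\bc_i\in B$ and zero otherwise, and let $Y=\bs d^\top\bu(\bx)$. The map $\mathcal G$ is self-adjoint for the Frobenius inner product, so
\[
E\{(1-Y^2)^2\}=\langle\bs d\bs d^\top,\mathcal G(\bs d\bs d^\top)\rangle\leq1.
\]
By \eqref{eq:loc}, this gives $\nu(B)^2p_B/C\leq E\{Y^4\}\leq2E\{Y^2\}\leq C\nu(B)p_B$. The second bound in \eqref{eq:mass} follows from the first and \eqref{eq:overlap}.

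\emph{Change of measure.} Under Assumption~\ref{a1}, restrict each conditional density of the samples to $[-1+\delta,1-\delta]$ and renormalize it. Let $E'$ denote expectation under the resulting law. At most $Ln$ samples are involved, and $(1-2\rho_+\delta)^{Ln}\geq1/2$. Hence $E'\{U\}\leq2E\{U\}$ for every $U\geq0$ that depends on the first $n$ observations. Under the new law, all inputs lie in $\X'$. Moreover, for $t'\geq t+L$, the density of $\bx(t')$ given $\bx(0),\dots,\bx(t-1)$ lies between $1/C$ and $C$ on $\X'$. Under Assumption~\ref{a2}, we set $E'=E$. We write $\|F\|_{\X'}^2=\int_{\X'}F^2d\rho$.

\emph{Energy relation.} Write $\psi_t=F_{\ba(t)}$, so that $a_i(t+1)=a_i(t)+\nu_ie(t)\varphi_{\bc_i}(\bx(t))$. Let $Q(\ba)=\sum_ia_i^2/\nu_i$. For any weights $\ba$ on the centers of the design, expanding the square gives
\begin{equation}\label{eq:energy}
Q(\ba(t+1)-\ba)-Q(\ba(t)-\ba)=2e(t)\,(\psi_t-F_{\ba})(\bx(t))+e^2(t)\,k(\bx(t),\bx(t)).
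\end{equation}

\emph{Error decomposition.} Let $\bK$ be the $n\times n$ matrix with entries $k(\bx(t),\bx(t'))$, and let $\bT$ be its strictly lower triangular part. Recursion \eqref{eq:klms} reads $(\bI+\bT)\bs e=\bs y$. Thus $\bs e_a=(\bI+\bT)^{-1}\bs f+\bN\bs v$, with $\bN=(\bI+\bT)^{-1}-\bI$, and
\begin{equation}\label{eq:split}
S_n=S_n^0+\sigma_v^2\,E\{\|\bN\|_F^2\},
\end{equation}
where $S_n^0$ is the cumulative error of the same design without noise.

\subsection{Error of the proposed design}\label{s:up}

The gains \eqref{eq:gain} satisfy $\nu(B)\leq1/(C_0\ell^L)$. By \eqref{eq:loc} and \eqref{eq:overlap}, we can fix $C_0$ so that $k(\bx,\bx)\leq1$ on $\X$. The design is then stable. With $\tilde e=(f-F_{\ba})(\bx(t))$, the expectation of the right-hand side of \eqref{eq:energy} is at most
\[
E\{2e_a(\tilde e-e_a)+e_a^2\}+\sigma_v^2E\{k(\bx,\bx)\}
\leq-\tfrac12E\{e_a^2\}+2\|f-F_{\ba}\|^2+\sigma_v^2\sum_i\nu_i\|\varphi_{\bc_i}\|^2.
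\]
Summing over $t$ yields
\begin{equation}\label{eq:upper}
S_n\leq4n\|f-F_{\ba}\|^2+2Q(\ba)+2n\sigma_v^2\sum_i\nu_i\|\varphi_{\bc_i}\|^2\leq4C_0\,\ell^L\,\En(\ba).
\end{equation}
For the last step, note that $Q(\ba)$ equals $C_0\ell^L$ times the sum of the last two terms of \eqref{eq:crit}, and that $n\sigma_v^2\nu_i\|\varphi_{\bc_i}\|^2\leq\sigma_v\sqrt n\,|a_i|\,\|\varphi_{\bc_i}\|$.

\subsection{Noise-free error analysis}

We now fix an arbitrary stable design. Our first goal is to find weights $\ba$ on its centers such that
\begin{equation}\label{eq:bias}
n\,\|f-F_{\ba}\|_{\X'}^2+Q(\ba)\leq C\ell^{2L+2}S_n^0.
\end{equation}
Throughout this subsection the filter runs without noise.

Under Assumption~\ref{a2}, let $\mathcal A$ be the operator $F\mapsto\sum_i\nu_i\langle F,\varphi_{\bc_i}\rangle\varphi_{\bc_i}$ on $L^2(\rho)$. Its spectrum lies in $[0,2]$, and $f-E\{\psi_t\}=(I-\mathcal A)^tf$. We have $\sum_{t<n}(1-\lambda)^{2t}\geq n/(1+2n\lambda)$ on $[0,2]$. Jensen's inequality then gives
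\[
S_n^0\geq\frac n2\,\langle f,(I+n\mathcal A)^{-1}f\rangle=\frac12\min_{\ba}\big(n\|f-F_{\ba}\|^2+Q(\ba)\big),
\]
which proves \eqref{eq:bias}.

Under Assumption~\ref{a1}, the mean recursion is not available, and we use the iterates themselves. For $t<n-L$, let $R_t=\sum_{i=0}^LE'\{e^2(t+i)\}$. Then $\sum_tR_t\leq CS_n^0$. For $0\leq i\leq L$,
\[
(f-\psi_t)(\bx(t+i))=e(t+i)+\sum_{t'=t}^{t+i-1}e(t')\,k(\bx(t'),\bx(t+i)).
\]
By \eqref{eq:mass}, the second moment of this quantity is at most $CD^2R_t$. Using the case $i=L$ and the bounds on the conditional densities, we obtain
\begin{equation}\label{eq:lag}
E'\{\|f-\psi_t\|_{\X'}^2\}\leq CD^2R_t,\qquad
E'\{(f-\psi_t)^2(\bx(t'))\}\leq CD^2R_t\quad(t\leq t'<n).
\end{equation}

Let $J=\lfloor\log_2(n-L)\rfloor$ and $t_0=0$. For $1\leq j\leq J$, choose $t_j\in[2^{j-1},2^j)$ that minimizes $R_t$. Then $R_{t_j}\leq C2^{-j}S_n^0$ for $0\leq j\leq J$. Apply \eqref{eq:energy} with $\ba=\ba(t_j)$, for $t_j\leq t<t_{j+1}$. With $\tilde e=(f-\psi_{t_j})(\bx(t))$, its right-hand side is at most
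\[
2e(t)(\tilde e-e(t))+De^2(t)\leq\tfrac12\tilde e^{\,2}+De^2(t).
\]
Summing and using \eqref{eq:lag}, we get $E'\{Q(\ba(t_{j+1})-\ba(t_j))\}\leq CD^2S_n^0$. The triangle inequality and \eqref{eq:lag} now give
\[
E'\{Q(\ba(t_J))\}\leq CJ^2D^2S_n^0,\qquad n\,E'\{\|f-\psi_{t_J}\|_{\X'}^2\}\leq CD^2S_n^0.
\]
Some realization of $\ba(t_J)$ therefore satisfies \eqref{eq:bias}.

\subsection{Noise amplification analysis}

We next show that large gains must amplify the noise. The argument is deterministic, so it is not affected by dependence between the inputs. Fix inputs in $\X'$, and any splitting $\bK=\bK_1+\bK_2$ into positive semidefinite matrices. We claim that
\begin{equation}\label{eq:det}
\tr\bK_1\leq2D\,\big(\log\det(\bI+\bK_1)+C\ell\,\|\bN\|_F^2\big).
\end{equation}
To prove it, we bound $-\log\det\bW$ from both sides, where
\[
\bW=\bI+\frac{\bT+\bT^\top}{2D}=\bs\Delta+\frac{\bK}{2D},\qquad
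\bs\Delta=\bI-\frac{\operatorname{diag}\bK}{2D}\succeq\frac12\bI.
\]

Let $\bH=(\bI+\bT/D)^{-1}$. The symmetric part of $\bH^{-1}$ is $\bW\succeq\bI/2$, so $\|\bH\|\leq2$. From $\bT=-(\bI+\bT)\bN$ we get
\[
\bH-\bI=-\bH\bT/D=\big(\bI-(1-1/D)\bH\big)\bN,
\]
and thus $\|\bH-\bI\|_F\leq3\|\bN\|_F$. Consider the matrix $\bH\bW\bH^\top=(\bH+\bH^\top)/2$. Since $\bH$ is unit triangular, it has trace $n$ and determinant $\det\bW$. Since $\|\bH^{-1}\|\leq n$, its eigenvalues $\lambda_t$ are at least $1/(2n^2)$. Therefore
\begin{equation}\label{eq:d1}
-\log\det\bW=\sum_t(\lambda_t-1-\log\lambda_t)\leq C\ell\sum_t(\lambda_t-1)^2\leq C\ell\,\|\bN\|_F^2.
\end{equation}

Now let $\bP_i=\bs\Delta^{-1/2}\bK_i\bs\Delta^{-1/2}/(2D)$, with diagonal entries $p_{i,t}$. As $\bW$ has unit diagonal, $\Delta_{tt}(1+p_{1,t}+p_{2,t})=1$. We use $\det(\bI+\bP_1+\bP_2)\leq\det(\bI+\bP_1)\det(\bI+\bP_2)$, which holds for positive semidefinite matrices, and Hadamard's inequality for the last factor. This yields
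\begin{equation}\label{eq:d2}
-\log\det\bW\geq\sum_t\log\frac{1+p_{1,t}+p_{2,t}}{1+p_{2,t}}-\log\det(\bI+\bP_1).
\end{equation}
The $t$-th logarithm in the sum is at least $p_{1,t}\Delta_{tt}=[\bK_1]_{tt}/(2D)$. Also, $\det(\bI+\bP_1)\leq\det(\bI+\bK_1)$ because $\bs\Delta^{-1}\preceq2D\bI$. Hence \eqref{eq:d1} and \eqref{eq:d2} prove \eqref{eq:det}.

Let $\bK_B$ be the contribution to $\bK$ of the centers in $B$, and let $\tau_B=\sum_{\bc_i\in B}\nu_i\|\varphi_{\bc_i}\|^2$. By \eqref{eq:interp} and \eqref{eq:mass}, $\bK_B$ is dominated by the sum of two positive semidefinite matrices. The first has rank at most $m^L$ and trace at most $Cn$, and the second has trace at most $C/n$. Consequently,
\begin{equation}\label{eq:cell}
\log\det(\bI+\bK_B)\leq C\ell^{L+1},\qquad E'\{\tr\bK_B\}\geq n\tau_B/C-C,
\end{equation}
where the second bound uses $\rho(\X\setminus\X')\leq C/n$.

Call $B$ \emph{heavy} if $n\tau_B\geq C_1\ell^{2L+1}$, and \emph{light} otherwise. Apply \eqref{eq:det} with $\bK_1=\sum_{\text{heavy}}\bK_B$. Using \eqref{eq:cell} and the determinant inequality above, we get
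\[
\sum_{B\text{ heavy}}n\tau_B\leq C\ell^{2L+1}\,\#\{\text{heavy cells}\}+C\ell^{L+1}E'\{\|\bN\|_F^2\},
\]
with $C$ independent of $C_1$. For a large enough constant $C_1$, the first term is at most half of the left-hand side. By \eqref{eq:split},
\begin{equation}\label{eq:var}
\sigma_v^2\sum_{B\text{ heavy}}n\tau_B\leq C\ell^{L+1}S_n.
\end{equation}
A cell that is not shallow has $n\tau_B\leq Cnp_B\leq C$. For large $C_1$, all heavy cells are thus shallow.

\subsection{Optimality of the design}

Take $\ba$ from \eqref{eq:bias}, and let $Q=Q(\ba)$. Let $F_B$ and $Q_B$ be the contributions of cell $B$ to $F_{\ba}$ and $Q$. By the Cauchy--Schwarz inequality and \eqref{eq:mass},
\begin{equation}\label{eq:cs}
b_B^2\leq CQ_B,\qquad \|F_B\|\leq\sum_{\bc_i\in B}|a_i|\,\|\varphi_{\bc_i}\|\leq\sqrt{\tau_BQ_B}.
\end{equation}
Let $\ba'$ be the restriction of $\ba$ to the heavy cells. By \eqref{eq:cs} and \eqref{eq:var}, the last two terms of $\En(\ba')$ sum to at most $CQ+C\ell^{L+1}S_n$.

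For the first term, \eqref{eq:count} shows that on $\X'$,
\[
(F_{\ba}-F_{\ba'})^2\leq C\ell^L\sum_{B\text{ light}}F_B^2+CQ/n.
\]
By \eqref{eq:cs} and the definition of light cells, $n\|F_{\ba}-F_{\ba'}\|_{\X'}^2\leq C\ell^{3L+1}Q$. The set $\X\setminus\X'$ has probability at most $C/n$, and $F_{\ba'}^2\leq C\ell^LQ$ on it by \eqref{eq:overlap}. Collecting these bounds and using \eqref{eq:bias}, we find $\En(\ba')\leq C\ell^{5L+3}S_n+C\|f\|_\infty^2$. Together with \eqref{eq:upper}, this proves our main result.

\begin{theorem}[Best achievable performance]\label{th:main}
Let Assumption~\ref{a1} or~\ref{a2} hold. For every bounded $f$, every $\sigma_v\geq0$, every $\D\subset\R^L$ and every $n\geq L+2$,
\[
S_n^*(\D)\leq C(\log n)^L\,V_n(\D),\qquad
V_n(\D)\leq C(\log n)^{5L+3}\,S_n^*(\D)+C\|f\|_\infty^2.
\]
For any weights $\ba$ in shallow cells, the design \eqref{eq:gain} is stable and has $S_n\leq C(\log n)^L\En(\ba)$. The constant $C$ depends only on $L$, $\rho_\pm$ and an upper bound on $\sigma$.
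\end{theorem}

Under Assumption~\ref{a1}, one finite candidate set serves all systems. Let $\mathcal Z$ be the union of the sets $\mathcal Z_B$ over the shallow cells, and replace each $\varphi_{\bc_i}$ in $F_{\ba}$ by its interpolant \eqref{eq:interp}. Each $b_B$ grows by a factor of at most $C\sqrt\ell$, and the norms $\|\varphi_{\bc}\|$ are comparable within a cell. By \eqref{eq:overlap}, the change in $F_{\ba}$ has squared norm at most $Cn^{-2}\ell^L\sum_Bb_B^2$. Hence $V_n(\mathcal Z)\leq C\ell\,V_n(\R^L)$, and Theorem~\ref{th:main} gives the following.

\begin{theorem}[Design by a finite convex program]\label{th:grid}
Let Assumption~\ref{a1} hold. The set $\mathcal Z$ has at most $C(\sigma^{-1}+\log n)^L(\log n)^L$ points and does not depend on $f$, $\rho$ or $\sigma_v$. If $\ba$ minimizes \eqref{eq:crit} over weights on $\mathcal Z$, the design \eqref{eq:gain} satisfies
\[
S_n\leq C(\log n)^{6L+4}\,\big(S_n^*(\R^L)+\|f\|_\infty^2\big).
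\]
\end{theorem}

As the constants are uniform in $\sigma\leq\bar\sigma$, minimizing $V_n$ over this range also selects the bandwidth with the same guarantee.

\section{Optimal learning rates}

We now work under Assumption~\ref{a1}, with $\sigma$ and $\sigma_v$ fixed, and with $f\not\equiv0$ real analytic on a neighborhood of $\X$. Constants may depend on all fixed parameters. Since $\|f\|^2\leq S_n^*(\D)\leq n\|f\|^2$, the optimal exponent
\[
\beta(\D)=\sup\{\beta:\ S_n^*(\D)/n=O(n^{-\beta})\}
\]
lies in $[0,1]$. We set $r(\gamma)=\gamma$ if $\sigma_v=0$, and $r(\gamma)=\gamma/(1+\gamma)$ if $\sigma_v>0$.

\subsection{Reduction to exponential sums}

Let $\tilde f(\bx)=f(\bx)\exp(\bx^\top\bx/2\sigma^2)$ and $\Phi_{\bw}(\bx)=\exp(\bw^\top\bx-\|\bw\|_1)$. For $\bc=\sigma^2\bw\in B$, the function $\varphi_{\bc}$ equals $\exp(-\bx^\top\bx/2\sigma^2)\Phi_{\bw}$ times a constant $\asymp1$. Also, $p_B\asymp\prod_l(1+|w_l|)^{-1}$. We therefore consider finite sums $G=\sum a_{\bw}\Phi_{\bw}$ with $\sigma^2\bw\in\D$.

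Let $0<\gamma<1$. Suppose that, as $N\to\infty$, there are such sums with $\|\bw\|_1\leq C\log N$ and
\begin{equation}\label{eq:suff}
\sup_{\X}|\tilde f-G|\leq N^{-\gamma+o(1)},\qquad \sum|a_{\bw}|\leq N^{1-\gamma+o(1)}.
\end{equation}
For $N\leq n$ and $n$ large, their centers lie in shallow cells, so
\[
V_n(\D)\leq N^{o(1)}\big(nN^{-2\gamma}+N^{2-2\gamma}+\sigma_v\sqrt n\,N^{1-\gamma}\big).
\]
Take $N=n^{1/2}$ if $\sigma_v=0$, and $N=n^{1/(2+2\gamma)}$ otherwise. Theorem~\ref{th:main} gives $\beta(\D)\geq r(\gamma)$.

Conversely, let $0<\beta<\beta(\D)$. Theorem~\ref{th:main} gives $V_n(\D)=O(n^{1-\beta})$. Hence there are sums with $\|\tilde f-G\|\leq Cn^{-\beta/2}$ and
\[
\Lambda(G):=\sum|a_{\bw}|\prod_l(1+|w_l|)^{-1/2}\leq Cn^{\lambda/2}.
\]
If $\sigma_v>0$, the last term of \eqref{eq:crit} gives this with $\lambda=1-2\beta$. If $\sigma_v=0$, the middle term and $\sum_Bp_B\leq C$ give it with $\lambda=1-\beta$. Since $\|G\|\leq C\Lambda(G)$ and $f\not\equiv0$, we must have $\lambda\geq0$. Put $\gamma=\beta/(\beta+\lambda)\in(0,1]$, so that $\beta=r(\gamma)$. Choosing $n\asymp N^{2/(\beta+\lambda)}$, we obtain for every $N\geq1$ a sum with
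\begin{equation}\label{eq:nec}
\|\tilde f-G\|\leq CN^{-\gamma},\qquad \Lambda(G)\leq CN^{1-\gamma}.
\end{equation}

\subsection{Free centers}

For $0<\gamma\leq1$, consider the convex domain
\begin{equation}\label{eq:lens}
\Omega_\gamma=\Big\{x+\mathrm iy:\ |x|<1,\ \ \frac2\pi\arctan\frac{\sinh(\pi|y|/2)}{\cos(\pi x/2)}<\gamma\Big\}.
\end{equation}
The set $\Omega_1$ is a vertical strip. For $\gamma<1$, $\Omega_\gamma$ is a bounded lens with corners $\pm1$, which shrinks to $[-1,1]$ as $\gamma\to0$. Define
\[
\gamma(f)=\sup\big\{\gamma\in(0,1):\ f\text{ extends holomorphically to a neighborhood of }\overline\Omega_\gamma^{\,L}\big\}>0.
\]

As in sinc approximation \cite{stenger}, we map the problem conformally to a horizontal strip. The relation $\tan(\pi z/4)=\tanh(\pi\zeta/4)$ defines a conformal map $z=Z(\zeta)$ from $\{|\operatorname{Im}\zeta|<1\}$ onto $\Omega_1$. With $z=x+\mathrm iy$, it satisfies
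\[
\tan\frac{\pi\operatorname{Im}\zeta}{2}=\frac{\sinh(\pi y/2)}{\cos(\pi x/2)},\qquad
Z'(\zeta)=\cos\frac{\pi z}2=\frac1{\cosh(\pi\zeta/2)}.
\]
It thus maps $\R$ onto $(-1,1)$, and $\{|\operatorname{Im}\zeta|<\gamma\}$ onto $\Omega_\gamma$. On each strip $|\operatorname{Im}\zeta|\leq s<1$,
\begin{equation}\label{eq:corner}
|Z'(\zeta)|\asymp1-|\operatorname{Re}Z(\zeta)|\asymp e^{-\pi|\operatorname{Re}\zeta|/2}.
\end{equation}
Let $\mathcal TG(\bs\zeta)=G(Z(\zeta_1),\dots,Z(\zeta_L))\prod_lZ'(\zeta_l)$. This is an isometry from $L^1(\X)$ to $L^1(\R^L)$. A hat will denote the Fourier transform.

\emph{Achievability.} Let $0<\gamma<\gamma(f)$. For $\mu>1$ close to $1$, the function $f_1(\bz)=\tilde f(\mu\bz)\,e^{-\bz^\top\bz}$ is holomorphic near $\overline\Omega_\gamma^{\,L}$. Let $H=\mathcal Tf_1$. By \eqref{eq:corner} and a shift of contours, $|\widehat H(\bs\xi)|\leq Ce^{-\gamma\|\bs\xi\|_1}$. Let $H_N$ be the inverse transform of the restriction of $\widehat H$ to $\|\bs\xi\|_1\leq\log N$. Then
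\[
|H-H_N|\leq N^{-\gamma+o(1)}\ \text{ on }\R^L,\qquad
|H_N(\bs\zeta)|\leq N^{1-\gamma+o(1)}\ \text{ for }\|\operatorname{Im}\bs\zeta\|_\infty\leq1.
\]
Put $G_1(\bz)=e^{\bz^\top\bz}\,\mathcal T^{-1}H_N(\bz)$, and fix $s\in(1/\mu,1)$. On $\X$ we have $|\tilde f(\bx)-G_1(\bx/\mu)|\leq N^{-\gamma+o(1)}$. For $\|\operatorname{Re}\bz\|_\infty\leq s$ we have $|G_1(\bz)|\leq N^{1-\gamma+o(1)}e^{-\|\operatorname{Im}\bz\|^2}$. Fourier inversion in the imaginary directions, with another shift of contours, gives
\[
G_1(\bx/\mu)=\int_{\R^L}A(\bw)\,e^{\|\bw\|_1/\mu}\,\Phi_{\bw/\mu}(\bx)\,d\bw,\qquad
|A(\bw)|\leq N^{1-\gamma+o(1)}e^{-s\|\bw\|_1}.
\]
Since $s>1/\mu$, we can truncate the integral at $\|\bw\|_1\leq C\log N$ and replace it by a Riemann sum, with error at most $1/N$ on $\X$. Taking real parts gives \eqref{eq:suff}.

\emph{Converse.} Assume \eqref{eq:nec}, and fix $s<1$. For $\bz\in\Omega_1^L$, let $d_l=1-|\operatorname{Re}z_l|$. Then $|\Phi_{\bw}(\bz)|\leq\exp(-\sum_l|w_l|d_l)$, so $|G(\bz)|\leq C\Lambda(G)\prod_ld_l^{-1/2}$. By \eqref{eq:corner},
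\[
|\mathcal TG(\bs\zeta)|\leq CN^{1-\gamma}e^{-\pi\|\operatorname{Re}\bs\zeta\|_1/4}\quad\text{for }\|\operatorname{Im}\bs\zeta\|_\infty\leq s.
\]
We shift contours for $\mathcal TG$ and use the isometry for $\tilde f-G$. This gives
\[
\big|\widehat{\mathcal T\tilde f}(\bs\xi)\big|\leq CN^{-\gamma}+CN^{1-\gamma}e^{-s\|\bs\xi\|_1}.
\]
With $N=e^{s\|\bs\xi\|_1}$, the bound becomes $Ce^{-s\gamma\|\bs\xi\|_1}$. As $s<1$ is arbitrary, $\mathcal T\tilde f$ extends holomorphically to $\|\operatorname{Im}\bs\zeta\|_\infty<\gamma$. Hence $f$ extends to $\Omega_\gamma^L$.

To conclude that $\gamma(f)\geq\gamma$, we must extend $f$ near each point $(\bz_0',\bz_0'')$ for which, after reordering, the entries of $\bz_0'$ are $\pm1$ and those of $\bz_0''$ lie in $\Omega_\gamma$. If either group is empty there is nothing to prove. Otherwise, let $\omega$ map the unit disc conformally onto $\Omega_\gamma$ with $\omega(0)=0$, and let it act entrywise. Since $f$ is analytic at $(\bz_0',\bs 0)$, for $\bz'$ in a ball around $\bz_0'$ we can write
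\[
f(\bz',\omega(\bs\xi))=\sum_{\bk}f_{\bk}(\bz')\,\bs\xi^{\bk},\qquad |f_{\bk}|\leq C^{|\bk|+1}.
\]
The functions $U_{\bk}=|\bk|^{-1}\log|f_{\bk}|$ are plurisubharmonic (possibly $\equiv-\infty$) and uniformly bounded above. We use three classical facts \cite{klimek,ransford}:
\begin{itemize}
\item the upper semicontinuous regularization $U$ of $\limsup U_{\bk}$ is plurisubharmonic;
\item a subharmonic function that is $\leq0$ on an open segment is $\leq0$ at its endpoints, if they lie in its domain;
\item if $\limsup U_{\bk}\leq\varepsilon$ on an open set, then $U_{\bk}\leq2\varepsilon$ on any compact subset for large $|\bk|$ (Hartogs' lemma).
\end{itemize}
We have $U\leq0$ on the open set where all entries of $\bz'$ lie in $\Omega_\gamma$. This set contains an open segment ending at $\bz_0'$, so $U(\bz_0')\leq0$. For any $\varepsilon>0$, we then have $U<\varepsilon$ near $\bz_0'$, and the series converges locally uniformly for $\bz'$ near $\bz_0'$ and $\|\bs\xi\|_\infty<e^{-2\varepsilon}$. For small $\varepsilon$, this is the required extension. For $\gamma'<\gamma$, the extensions to balls centered in $\overline\Omega_{\gamma'}^{\,L}$ agree on their overlaps, because this set is convex. We have proved:

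\begin{theorem}[Exponent with free centers]\label{th:free}
Let Assumption~\ref{a1} hold, and let $f\not\equiv0$ be analytic on a neighborhood of $\X$. For every fixed bandwidth,
\[
\beta(\R^L)=\gamma(f)\ \text{ if }\sigma_v=0,\qquad
\beta(\R^L)=\frac{\gamma(f)}{1+\gamma(f)}\ \text{ if }\sigma_v>0.
\]
This exponent is positive, and depends neither on $\sigma$ nor on the input law. Every smaller exponent is achieved with centers of norm $O(\log n)$.
\end{theorem}

\subsection{Centers in the input domain}

A dictionary preselected from input samples, by any criterion, has its centers in $\X$. Recall that the order $\varrho$ of an entire function $F$ is the infimum of the $p>0$ such that $|F(\bz)|\leq C_p\exp(\|\bz\|^p)$. Let $\gamma_0(f)=1/\max\{1,\varrho\}$ if $\tilde f$ extends to an entire function of finite order $\varrho$, and let $\gamma_0(f)=0$ otherwise.

\emph{Achievability.} Let $0<\gamma<\gamma_0(f)$. By Cauchy's estimates, the Taylor coefficients of $\tilde f$ satisfy $|\tilde f_{\bk}|\leq C^{|\bk|+1}(|\bk|!)^{-\gamma}$. Its Taylor polynomial $P_m$ of degree $m\geq1$ is thus within $C^m(m!)^{-\gamma}$ of $\tilde f$ on $\X$.

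Consider the functional $p\mapsto\sum_{|\bk|\leq m}\tilde f_{\bk}\,\partial^{\bk}p(\bs 0)$ on polynomials $p(\bw)$ of degree at most $m$, with the supremum norm on the cube $\X/\sigma^2$. The coefficients of $p$ are at most $C^m$ times this norm, so the functional has norm at most $C^m(m!)^{1-\gamma}$. By finite-dimensional duality, it equals a finite sum $\sum a_{\bw}\,p(\bw)$ over points of the cube, with $\sum|a_{\bw}|\leq C^m(m!)^{1-\gamma}$.

Now take for $p$ the Taylor polynomial of degree $m$ of $\bw\mapsto e^{\bw^\top\bx}$. The functional then equals $P_m(\bx)$, and $p$ is within $C^m/m!$ of the exponential on the cube. Hence $\sum a_{\bw}e^{\bw^\top\bx}$ is within $C^m(m!)^{-\gamma}$ of $\tilde f$ on $\X$. Choosing $m!=N^{1+o(1)}$ gives \eqref{eq:suff}.

\emph{Converse.} Let $\epsilon_m$ be the distance in $L^2(\X)$ from $\tilde f$ to the polynomials of degree less than $m$. If all the terms of $G$ have $\|\bw\|_1\leq R$, Taylor's formula gives
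\begin{equation}\label{eq:taylor}
\epsilon_m\leq C\|\tilde f-G\|+C\,\frac{R^m}{m!}\sum|a_{\bw}|.
\end{equation}
For $\D=\X$, $R$ is bounded, and \eqref{eq:nec} with $N=m!$ yields $\epsilon_m\leq C^m(m!)^{-\gamma}$. The part of total degree $m\geq1$ of the Legendre expansion of $\tilde f$ is bounded on $\mathbb C^L$ by $C^m(1+\|\bz\|)^m\epsilon_m$. Summing over $m$, we see that $\tilde f$ is entire of order at most $1/\gamma$. Thus $\gamma\leq\gamma_0(f)$.

Finally, suppose that stable designs with centers of norm $o(\log n)$ achieve $S_n=O(n^{1-\beta})$ with $0<\beta<1$. Theorem~\ref{th:main} gives sums with $R=o(\log n)$, $\|\tilde f-G\|\leq Cn^{-\beta/3}$ and $\sum|a_{\bw}|\leq Cn$. Taking $n=\lceil e^{Am}\rceil$ in \eqref{eq:taylor} gives $\epsilon_m=O(e^{-\beta Am/3})$ for every $A>0$. The Legendre expansion then converges on all of $\mathbb C^L$.

\begin{theorem}[Exponent with centers in the input domain]\label{th:in}
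Under the hypotheses of Theorem~\ref{th:free},
\[
\beta(\X)=\gamma_0(f)\ \text{ if }\sigma_v=0,\qquad
\beta(\X)=\frac{\gamma_0(f)}{1+\gamma_0(f)}\ \text{ if }\sigma_v>0.
\]
If $f$ is not entire, no sequence of stable designs with centers of norm $o(\log n)$ achieves a positive exponent.
\end{theorem}

\section{Examples}

We apply these formulas to the two static nonlinearities used in \cite{chen}. We drive both with $u(t)=0.5\,s(t)-0.3\,s(t-1)$, for a bounded input that satisfies Assumption~\ref{a1} with $L=2$. Unlike in \cite{chen}, the second system has no feedback.

The first system is $f=u-0.5u^2+0.1u^3$. It is entire and $\tilde f$ has order $2$, so $\gamma(f)=1$ and $\gamma_0(f)=1/2$.

The second system is $f=0.3163\,u/\sqrt{0.1+0.9u^2}$. It is unbounded near $u=\pm\mathrm i/3$, so $\gamma_0(f)=0$. By convexity and symmetry, $u$ ranges over $0.8\,\overline\Omega_\gamma$ when the input ranges over $\overline\Omega_\gamma^{\,2}$. Then \eqref{eq:lens} gives $\gamma(f)=\frac2\pi\arctan\sinh(\pi/4.8)\approx0.390$.

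The optimal exponents of the time-averaged excess error $S_n/n$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{$\sigma_v=0$} & \multicolumn{2}{c}{$\sigma_v>0$}\\
 & centers in $\X$ & free centers & centers in $\X$ & free centers\\
\hline
Cubic system & $1/2$ & $1$ & $1/3$ & $1/2$\\
Saturation & $0$ & $0.390$ & $0$ & $0.280$\\
\hline
\end{tabular}
\end{center}
For both systems, at any fixed bandwidth, every rule that preselects the dictionary from the data misses the optimal exponent, even with the best individual gains.

\section{Conclusion and perspectives}

We reduced the design of a pre-tuned Gaussian KLMS dictionary to a convex program, and proved that no stable design outperforms its solution by more than logarithmic factors. For analytic systems we found the exact optimal exponents. Unless the system is entire, reaching them requires centers far outside the input domain.

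Several questions remain. We did not optimize the logarithmic factors or the dictionary size, and our lower bounds concern the cumulative error rather than the error at a single instant. For unbounded inputs, we compared only with designs that satisfy $k(\bx,\bx)\leq2$. Finally, criterion \eqref{eq:crit} uses the second-order statistics of the application, as does the model of \cite{chen}. Estimating them during adaptation would turn it into an online design rule.

\end{document}
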